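# The Minimax Cost of Learning Sparse Prefix Checkpoints under Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse prefix caching keeps $M$ recurrent states along a prefix of $N$ tokens and positions them using the overlap depths of $n$ earlier requests. Shirokikh and Nikolenko bound the excess recomputation of this approach by $O(N\sqrt{N/n})$, and they handle drift by exponential forgetting. We determine how far these guarantees can be improved for a single prefix with $N\ge4M$ and independent requests.

If the overlap law moves by at most a known $\Delta$ in $\ell_1$ per request, the minimax excess recomputation on the next request is, up to absolute constants,
$$\frac NM\min\Big\{1,\ \sqrt{M/n}+(M\Delta\Lambda)^{1/3}\Big\},\qquad \Lambda=\log_2\Big(2+\min\Big\{M,\frac1{M\Delta}\Big\}\Big).$$
Without drift, and for $n\ge M$, the ordinary empirical histogram attains this rate. With drift $0<\Delta\le1/M$ and a long history, optimizing a histogram with fixed positive weights, exponential or otherwise, loses a factor $\Omega(M^{1/6}/\log^{1/3}(2M))$ in the worst case. The optimal rate is attained by a polynomial-time rule that forgets faster where replays are longer. Finally, no rule attains the rate for all $\Delta$ at once.

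## 1 Introduction

A recurrent layer can restart from one saved state. A server for hybrid or recurrent language models can therefore save a few states along a cached prefix and replay the tokens between the nearest saved state and the point where a request diverges. Shirokikh and Nikolenko [1] model the divergence point as a random depth and compute the best $M$ positions by dynamic programming.

The law of that depth has to be learned. The analysis in [1] first estimates the whole law in $\ell_1$ and then uses a Lipschitz bound. It gives excess recomputation $O(N\sqrt{N/n})$ for stationary traffic. Under drift $\Delta$, with the forgetting factor tuned, it gives $O(N(N\Delta)^{1/3})$.

Evenly spaced checkpoints never replay more than $N/M$ tokens, so the stationary guarantee becomes informative only after about $NM^2$ requests. This raises two questions. How much data does checkpoint placement need? And is a reweighted histogram the right way to use that data?

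**Our contributions.** All results concern one prefix and independent requests. The lower bounds assume $N\ge4M$.

1. For stationary traffic and $n\ge M$, the plug-in rule of [1] has excess $O(N/\sqrt{Mn})$ (Theorem 1). This improves the bound of [1] by a factor $\sqrt{NM}$.
2. We find the minimax excess up to absolute constants for every $n$ and every known $\Delta$ (Theorem 2). The rate contains the cube root of a logarithm, which arises because gaps of different lengths can drift at different times.
3. For $\Delta\le1/M$ and a long history, we determine the worst-case excess of the best-tuned exponential histogram up to a factor $O(\sqrt{\log 2M})$. It exceeds the minimax rate by a power of $M$, and the lower bound holds for every fixed choice of positive weights (Theorem 3).
4. For $n\ge M^3$, every single rule loses a factor $\Omega(M^{1/4})$ either at $\Delta=0$ or at $\Delta=1/M$ (Theorem 4).

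Section 2 discusses earlier work and Section 3 fixes the model. Section 4 states the results, and Section 5 lists their limitations. All proofs are in Appendix A.

## 2 Related Work

**Checkpoint placement.** The objective, the plug-in rule and the exponential histogram come from [1], which gives no statistical lower bound. Bern et al. [2] study checkpoint location by competitive analysis, with adversarial requests and a cost for moving checkpoints. We keep the distributional objective of [1].

**Uniform convergence and quantization.** The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [3], applied to identity (1) below, already improves [1] to $O(N/\sqrt n)$. With a sliding window it gives $O(N\Delta^{1/3})$. Our bounds are smaller by factors $\sqrt M$ and $M^{2/3}/\Lambda^{1/3}$.

The closest stationary problem is the design of a $k$-point quantizer from samples. For squared error in one dimension, the bounds of Bartlett, Linder and Lugosi [4] differ by a factor $k\sqrt{\log n}$. Our hard instances adapt their idea of paired locations with slightly unequal masses.

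**Learning under drift.** For binary classes of VC dimension $d$, the minimax excess is $\Theta((d\Delta)^{1/3})$ [5, 6]. Mazzetto and Upfal prove the analogous result for discrete densities [7] and show how to choose the window without knowing the drift [8]. Upper bounds for weighted risk minimization appear in [9, 10].

In the minimax results [5–7], one window suffices. For checkpoints it does not. We borrow the gradual perturbations of [5, 7] and run them at many time scales. Theorem 3 is similar in spirit to the failure of linear smoothers for signals of bounded variation [11, 12], although here the drift is bounded at every step.

**Proof techniques.** We use the standard devices of Poissonization [13], offset empirical processes [14] and Assouad's method [15].

## 3 Problem Formulation

Let $1\le M\le N$. For $\mathcal C\subseteq\{1,\dots,N\}$, a request of depth $t\in\{1,\dots,N\}$ replays
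$$r(t;\mathcal C)=t-\max\big(\{0\}\cup\{c\in\mathcal C:c\le t\}\big)$$
tokens. For a law $p$ on the depths, put
$$L_p(\mathcal C)=\sum_t p(t)\,r(t;\mathcal C),\qquad V_M(p)=\min_{|\mathcal C|\le M}L_p(\mathcal C).$$

**Samples and drift.** We index requests by age. The depths $T_1,\dots,T_n$ are independent, with $T_s\sim p_s$, and $T_1$ is the most recent. The next request has law $p=p_0$. The drift is at most $\Delta$ if $\|p_s-p_{s-1}\|_1\le\Delta$ for all $s\ge1$.

**Rules.** A rule $A$ maps the samples, possibly at random, to a set $\widehat{\mathcal C}$ of at most $M$ checkpoints. Define
$$\mathcal E_\Delta(A)=\sup\ \big(\mathbb E L_{p}(\widehat{\mathcal C})-V_M(p)\big),\qquad \mathcal E^\star_\Delta=\inf_A\mathcal E_\Delta(A),$$
where the supremum is over all sequences of laws with drift at most $\Delta$.

**Histogram rules.** Such a rule fixes weights $\omega_s\ge0$ summing to one, which may depend on $N,M,n,\Delta$. It forms $\hat p=\sum_s\omega_se_{T_s}$, where $e_t$ is the point mass at $t$, and returns a minimizer of $L_{\hat p}$. Ties may be broken using $\hat p$ and independent randomness. The two rules of [1] have $\omega_s=1/n$ and $\omega_s\propto\gamma^{s}$.

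**Counting by token.** For $x\notin\mathcal C$, let $h(x;\mathcal C)$ be the distance from $x$ to the next element of $\mathcal C\cup\{N+1\}$. Token $x$ is replayed exactly when the depth lies in $I_x=[x,x+h(x;\mathcal C))$. Hence
$$L_p(\mathcal C)=\sum_{x\notin\mathcal C}p(I_x).\tag{1}$$
For a fixed $x$, the possible intervals $I_x$ are nested, however large $M$ is. Our upper bounds rest on this observation.

## 4 Theoretical Analysis

All implied constants are absolute. Table 1 summarizes the comparison.

| Guarantee | Stationary, $n\ge M$ | Drift $0<\Delta\le1/M$, long history |
|---|---|---|
| Even spacing | $O(N/M)$ | $O(N/M)$ |
| Bounds of [1] | $O(N\sqrt{N/n})$ | $O(N(N\Delta)^{1/3})$ |
| DKW argument | $O(N/\sqrt n)$ | $O(N\Delta^{1/3})$ |
| Best histogram with positive weights | $\Theta(N/\sqrt{Mn})$ | $\Omega(H)$ and $O(H\sqrt{\log 2M})$ |
| Minimax | $\Theta(N/\sqrt{Mn})$ | $\Theta(N(\Delta\Lambda/M^2)^{1/3})$ |

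*Table 1: Worst-case excess recomputation for $N\ge4M$. The quantity $H$ is defined in Theorem 3.*

### 4.1 Stationary overlap

**Theorem 1 (Plug-in guarantee).** *Let the samples be i.i.d. from $p$, let $\widehat{\mathcal C}$ be optimal for their empirical law, and write $V=V_M(p)$. Then*
$$\mathbb E L_p(\widehat{\mathcal C})-V\le\sqrt{8NV/n}+8N/n.$$
*Moreover, for $\delta\in(0,1)$ and $a=N\ln(3/\delta)/n$, with probability at least $1-\delta$,*
$$L_p(\widehat{\mathcal C})-V\le13\sqrt{aV}+18a.$$

Since $V\le N/M$, the expected excess is at most $11N/\sqrt{Mn}$ when $n\ge M$. So for $\varepsilon\le1$, excess $\varepsilon N/M$ is reached with $O(M/\varepsilon^2)$ requests, whatever the prefix length.

### 4.2 The minimax rate

**Theorem 2 (Minimax excess recomputation).** *Let $N\ge4M$, $n\ge1$ and $\Delta\ge0$. Put $\Lambda=\log_2(2+\min\{M,1/(M\Delta)\})$, with $1/0=\infty$. Then*
$$\mathcal E^\star_\Delta=\Theta\Big(\frac NM\min\Big\{1,\ \sqrt{M/n}+(M\Delta\Lambda)^{1/3}\Big\}\Big).$$

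**The multi-window rule.** Set $\varepsilon=\max\{\sqrt{M/n},(M\Delta\Lambda)^{1/3}\}$. If $\varepsilon>1/2$, use even spacing. Otherwise let $J=\lceil\log_2\min\{M,1/\varepsilon\}\rceil$, and for $0\le j\le J$ put
$$w_j=\lceil M\varepsilon^{-2}2^{-j}\rceil,\qquad \eta_j=\varepsilon2^j,\qquad \hat p_j=\frac1{w_j}\sum_{s\le w_j}e_{T_s}.$$
Let $j(k)$ be the least integer $j\ge0$ with $k\le2^jN/M$. Call $\mathcal C$ *admissible* if $|\mathcal C|\le M$ and $\max_t r(t;\mathcal C)\le2^JN/M$. The rule returns an admissible set minimizing
$$\widetilde L(\mathcal C)=\sum_{x\notin\mathcal C}(1+\eta_{j_x})\,\hat p_{j_x}(I_x),\qquad j_x=j(r(x;\mathcal C)).$$
Thus a token far from its checkpoint is priced with a shorter window and a larger safety margin.

The objective is a sum of gap costs. Each depends only on the endpoints of its gap and takes $O(J+1)$ operations to evaluate from prefix sums. A dynamic program over the last checkpoint, as in [1], therefore finds the minimizer in $O(n+MN^2)$ operations.

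### 4.3 Reweighted histograms

**Theorem 3 (The price of one histogram).** *Let $N\ge4M$ and $0<\Delta\le1/M$. Define*
$$H_0=N\min\big\{(\Delta/M)^{1/3},\,(\Delta/M^3)^{1/4}\big\},\qquad H=H_0+N\sqrt\Delta .$$

1. *Every histogram rule has $\mathcal E_\Delta=\Omega(H_0)$.*
2. *Every histogram rule with at least $M\ln M$ nonzero weights has $\mathcal E_\Delta=\Omega(H)$.*
3. *If $n\ge2/\Delta$, the exponential histogram with a suitable $\gamma$ has $\mathcal E_\Delta=O(H\sqrt{\log2M})$.*

For $n\ge2/\Delta$, Theorem 2 gives
$$\frac H{\mathcal E^\star_\Delta}=\Omega\left(\frac{\min\{M^{1/3},(M\Delta)^{-1/12}\}+M^{2/3}\Delta^{1/6}}{\Lambda^{1/3}}\right).$$
The numerator is always at least $M^{1/6}$, as one sees by splitting at $\Delta=M^{-3}$. It is at least $M^{1/3}$ when $\Delta\le M^{-5}$. When $\Delta\gg M^{-2}$, the rules in part 2 have a larger worst-case excess than even spacing.

The obstruction in part 1 is a conflict between scales. Choosing among crowded checkpoints takes many samples, while a checkpoint serving a long gap must respond quickly to small changes in mass.

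### 4.4 Unknown drift

**Theorem 4 (No adaptation).** *Let $N\ge4M$ and $0<\Delta\le1$. Every rule $A$ satisfies*
$$\Big(\mathcal E_0(A)+\frac N{M^2}\Big)\Big(\mathcal E_\Delta(A)+\frac N{M^2}\Big)\ge\frac{N^2\sqrt\Delta}{128M^2}.$$

For $n\ge M^3$ we have $\mathcal E_0^\star=O(N/M^2)$ and $\mathcal E^\star_{1/M}=O(N/M)$. A rule within a factor $\alpha$ of both therefore has $\alpha=\Omega(M^{1/4})$. This is consistent with [8], whose benchmark is a uniform error bound for the best single window.

## 5 Conclusion

The stationary rule of [1] is minimax optimal for $n\ge M$, with a much smaller error than was known. Under drift, tuning the forgetting factor cannot reach the minimax rate, but letting it depend on the replay length can.

These are worst-case statements about the next request, and they do not dispute the experiments in [1]. Like the theory there, our model does not charge for relocating checkpoints. We leave open the exact time-averaged rate, the $\sqrt{\log 2M}$ gap in Theorem 3, and the extension to branching prefixes.

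## A Proofs

### A.1 Marginal values and nested intervals

**Lemma 1 (Marginal value of a checkpoint).** *For every law $p$:*

(a) *There is a set of at most $m$ checkpoints with $\max_t r\le N/(m+1)$. In particular, $V_m(p)\le N/(m+1)$.*

(b) *For $m\ge1$, $V_{m-1}(p)-V_m(p)\le N/m^2$.*

(c) *If $\mathcal C$ contains an optimal set for budget $m$, then $r(x;\mathcal C)\,p(I_x)\le N/(m+1)^2$ for all $x\notin\mathcal C$.*

(d) *For each integer $0\le m\le M/2$ there is a set $\mathcal C^\circ$ with $|\mathcal C^\circ|\le M$ such that*
$$\max_t r(t;\mathcal C^\circ)\le\frac N{m+1},\qquad r(x;\mathcal C^\circ)\,p(I_x)\le\frac{4N}{M^2}\quad(x\notin\mathcal C^\circ),$$
$$L_p(\mathcal C^\circ)\le\min\Big\{V_M(p)+\frac{4mN}{M^2},\ \frac{2N}M\Big\}.$$

*Proof.* (a) Even spacing has maximum replay $\lceil\frac{N+1}{m+1}\rceil-1=\lfloor\frac N{m+1}\rfloor$, as in [1, Theorem 1].

(b) Take an optimal set for budget $m$. If it has fewer than $m$ elements, the difference is zero. Otherwise write it as $c_1<\dots<c_m$, with $c_0=0$ and $c_{m+1}=N+1$. Deleting $c_i$ raises the cost by $(c_i-c_{i-1})\,p([c_i,c_{i+1}))$. By Cauchy–Schwarz, the square roots of these $m$ numbers sum to at most $\sqrt N$. So one of the numbers is at most $N/m^2$.

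(c) The product is the saving obtained by adding $x$. For an optimal set it is at most $V_m-V_{m+1}$, and (b) applies. Enlarging the set increases neither factor.

(d) Take the union of an optimal set for budget $M-m$ and the set in (a). Apply (a)–(c), using $M-m\ge M/2$. ∎

**Lemma 2 (Deviation along nested intervals).** *There are random vectors $\xi_1,\dots,\xi_n\in\mathbb R^N$ with the following properties.*

(a) *For every nonnegative convex $\Phi$, $\ \mathbb E\,\Phi\big((p_s-e_{T_s})_s\big)\le\mathbb E\,\Phi\big((\xi_s)_s\big)$.*

(b) *Let $0\le\omega_s\le\nu$, $\xi=\sum_s\omega_s\xi_s$ and $\bar p=\sum_s\omega_sp_s$. For every $x$ and all $\theta,y>0$,*
$$\Pr\big[\exists h\ge1:\ \xi([x,x+h))\ge2\theta\nu\,\bar p([x,x+h))+y\big]\le e^{-\theta y}.$$

*Proof.* For each $s$, form a sequence that starts with $T_s$ and continues with fresh draws from $p_s$. Keep an independent Poisson(1) number of initial terms, and let $\Pi_s$ be their count vector. The entries $\Pi_s(t)$ are independent Poisson variables with means $p_s(t)$. With $\kappa=1-1/e$,
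$$\mathbb E[\Pi_s\mid T_1,\dots,T_n]=\kappa e_{T_s}+(1-\kappa)p_s.$$
Set $\xi_s=(p_s-\Pi_s)/\kappa$. Its conditional mean is $p_s-e_{T_s}$, so Jensen's inequality gives (a).

The coordinates of $\xi$ are independent. Since $e^{-u}-1+u\le u^2/2$ for $u\ge0$,
$$\ln\mathbb Ee^{\theta\xi(t)}\le\sum_sp_s(t)\frac{\theta^2\omega_s^2}{2\kappa^2}\le2\theta^2\nu\,\bar p(t).$$
Thus $\exp\big(\theta\xi([x,x+h))-2\theta^2\nu\bar p([x,x+h))\big)$ is a nonnegative supermartingale in $h$ that starts at 1. By Ville's maximal inequality, it reaches $e^{\theta y}$ with probability at most $e^{-\theta y}$. ∎

### A.2 The plug-in rule

*Proof of Theorem 1.* For later use, consider any histogram rule and any laws $p_s$. Put $\nu=\max_s\omega_s$, $\bar p=\sum_s\omega_sp_s$ and $V=V_M(\bar p)$. For $\eta>0$ let
$$Y_x=\max_{I=[x,x+h)}\big[(\bar p-\hat p)(I)-\eta\,\bar p(I)\big]_+ .$$
This is a convex function of $(p_s-e_{T_s})_s$. Let $\theta=\eta/(2\nu)$. By Lemma 2(b), the same function of $(\xi_s)_s$ has tail at most $e^{-\theta y}$. Lemma 2(a) then gives
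$$\mathbb EY_x\le2\nu/\eta,\qquad \mathbb Ee^{\theta Y_x/2}\le2.\tag{2}$$
Let $\mathcal C^\star$ be optimal for $\bar p$. By (1) and the optimality of $\widehat{\mathcal C}$,
$$(1-\eta)L_{\bar p}(\widehat{\mathcal C})\le L_{\hat p}(\widehat{\mathcal C})+\sum_xY_x\le L_{\hat p}(\mathcal C^\star)+\sum_xY_x.\tag{3}$$
Write $U=\mathbb EL_{\bar p}(\widehat{\mathcal C})$. Taking expectations yields $U-V\le\eta U+2N\nu/\eta$ for all $\eta>0$, so $U-V\le\sqrt{8N\nu U}$. Hence $\sqrt U\le\sqrt V+\sqrt{8N\nu}$, and
$$\mathbb EL_{\bar p}(\widehat{\mathcal C})-V_M(\bar p)\le\sqrt{8N\nu V_M(\bar p)}+8N\nu.\tag{4}$$
The first claim is the case $\bar p=p$, $\nu=1/n$.

For the second claim, (2) and convexity give $\mathbb E\exp(\frac\theta{2N}\sum_xY_x)\le2$. So $\sum_xY_x\le4a/\eta$ except with probability $2\delta/3$.

The variable $r(T;\mathcal C^\star)$ lies in $[0,N]$ and has variance at most $NV$. By Bernstein's inequality, $L_{\hat p}(\mathcal C^\star)\le V+\sqrt{2aV}+a$ except with probability $\delta/3$. With $\eta=\min\{1/2,\sqrt{a/V}\}$, inequality (3) now gives
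$$\tfrac12\big(L_p(\widehat{\mathcal C})-V\big)\le\eta V+\sqrt{2aV}+a+4a/\eta\le(5+\sqrt2)\sqrt{aV}+9a.\qquad∎$$

### A.3 The multi-window rule

*Proof of the upper bound in Theorem 2.* If $\varepsilon>1/2$, use Lemma 1(a). Otherwise the definitions give
$$w_j\le n,\qquad \eta_j\le2,\qquad w_j\le2M\varepsilon^{-2}2^{-j},\qquad J+1\le3\Lambda.$$
The last inequality uses $1/\varepsilon\le(M\Delta)^{-1/3}\le1/(M\Delta)$.

**Step 1: removing the drift.** Couple the samples with i.i.d. variables $T_s'\sim p$ so that $\Pr[T_s\ne T'_s]\le s\Delta/2$. Primes will mark quantities computed from the $T'_s$.

The tokens replayed at depth $t$ have $r(x;\mathcal C)=1,\dots,r(t;\mathcal C)$, and at most $2^jN/M$ of them have $j_x=j$. So for every admissible $\mathcal C$, the contribution of sample $s$ to $\widetilde L(\mathcal C)$ lies between $0$ and
$$b_s=\sum_{j:\,w_j\ge s}\frac{3\cdot2^jN}{Mw_j}.$$
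Therefore $|\widetilde L-\widetilde L'|\le D:=\sum_sb_s\mathbf 1\{T_s\ne T_s'\}$ on all admissible sets, and
$$\mathbb ED\le\sum_{j=0}^J\frac{3\cdot2^jN}{M}\cdot\frac{\Delta w_j}2\le\frac{3(J+1)\Delta N}{\varepsilon^2}\le\frac{9\varepsilon N}M.\tag{5}$$

**Step 2: a comparator.** Let $m=\lceil M2^{-J}\rceil-1$. If $2^J\ge M$, then $m=0$. Otherwise $2^J\ge1/\varepsilon$. In both cases $m\le\varepsilon M\le M/2$, and the set $\mathcal C^\circ$ of Lemma 1(d) is admissible. Since $\eta_{j(k)}\le\varepsilon(1+2kM/N)$,
$$\mathbb E\widetilde L'(\mathcal C^\circ)\le(1+\varepsilon)L_p(\mathcal C^\circ)+\frac{2\varepsilon M}N\sum_{x\notin\mathcal C^\circ} r(x;\mathcal C^\circ)p(I_x)\le V_M(p)+\frac{14\varepsilon N}M.\tag{6}$$

**Step 3: the noise at one token.** A plain union bound over the levels would lose a factor that grows with $J$. We avoid it by pairing each level with intervals of comparable length.

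Fix $x$, let $d=12\varepsilon/M$, and define
$$v_j(h)=\frac{\eta_j\,p([x,x+h))}{6d},\qquad W_x=\max_{j,h}\Big[\frac{(p-\hat p'_j)([x,x+h))}d-2v_j(h)-|j-j(h)|\Big]_+ .$$
The maximum is over $0\le j\le J$ and $1\le h\le N+1-x$. We claim that $\mathbb EW_x\le4$.

By Lemma 2(a), applied to the $T_s'$, it suffices to prove this with the first term replaced by $X_j(h)=(dw_j)^{-1}\sum_{s\le w_j}\xi_s([x,x+h))$. Apply Lemma 2(b) with $\nu=\eta_jd/12\ge1/w_j$ and $\theta=\alpha/d$. It gives
$$\Pr[\exists h:\ X_j(h)\ge\alpha v_j(h)+y]\le e^{-\alpha y}\qquad(\alpha,y>0).\tag{7}$$

Fix $i\in\mathbb Z$ and $z\ge1$. Consider the levels $j$ for which $B_j=\{h:j(h)=j+i\}$ is nonempty. Let $v_j^-$ and $v_j^+$ be the minimum and maximum of $v_j$ on $B_j$. Both the interval and $\eta_j$ grow with $j$, so
$$v_{j'}^-\ge2^{j'-j}v_j^+\qquad(j'>j).\tag{8}$$
Let $E_j$ be the event that $X_j(h)\ge2v_j(h)+z$ for some $h\in B_j$. Using (7) with $(\alpha,y)=(1,z+v_j^-)$ and with $(\alpha,y)=(z/(2v_j^+),z/2)$ gives
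$$\Pr[E_j]\le\min\big\{e^{-z-v_j^-},\ e^{-z^2/(4v_j^+)}\big\}.$$
If $v_j^+=0$, the event has probability zero. By (8), the levels contribute to $\sum_j\Pr[E_j]$ as follows.

- Those with $v_j^+\le1/4$ contribute at most $\sum_{l\ge0}e^{-2^lz}\le1.5e^{-z}$.
- The first level with $v_j^+>1/4$ contributes at most $e^{-z}$.
- The later levels contribute at most $e^{-z}\sum_{l\ge1}e^{-2^l/4}\le1.2e^{-z}$.

The total is at most $4e^{-z}$. Replace $z$ by $z+|i|$ and sum over $i$. The Poissonized version of $W_x$ then has tail at most $9e^{-z}$ for $z\ge1$. Its mean is at most $1+\ln9<4$, which proves the claim.

**Step 4: summing over tokens.** Since $1+\eta_j\le3$, every interval $I=[x,x+h)$ satisfies
$$p(I)-(1+\eta_j)\hat p_j'(I)\le3\big[(p-\hat p'_j)(I)-\eta_jp(I)/3\big]_+\le3d\big(W_x+|j-j(h)|\big).$$
On a maximal run of $g$ tokens outside $\mathcal C$, the pairs $(r(x;\mathcal C),h(x;\mathcal C))$ are $(k,g+1-k)$ for $k=1,\dots,g$. For such a pair $(k,h)$,
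$$|j(k)-j(h)|\le1+|\log_2(k/h)|\le1+\log_2(g/k)+\log_2(g/h).$$
As $g^g/g!\le e^g$, these terms sum to at most $4g$ over the run. Hence, on all admissible sets,
$$L_p-\widetilde L'\le S:=3d\Big(\sum_xW_x+4N\Big),\qquad \mathbb ES\le\frac{288\,\varepsilon N}M.$$
Finally, the optimality of $\widehat{\mathcal C}$ for $\widetilde L$ gives $L_p(\widehat{\mathcal C})\le\widetilde L'(\mathcal C^\circ)+2D+S$. By (5) and (6), the expected excess is at most $320\,\varepsilon N/M$. ∎

### A.4 Hard instances

Let $g=\lfloor N/(2M)\rfloor\ge N/(4M)$ and $\lambda=g/(2M)$. An instance is specified by positive integers $u_1,\dots,u_K$, called *stretches*, and a number $\rho>0$, subject to
$$2K\le M+1,\qquad 2\sum_iu_i\le M+K,\qquad \rho\le\frac1{4M\max_iu_i}.\tag{9}$$
It also has signs $\sigma_i\in\{\pm1\}$ and *profiles* $\psi_i:[0,\infty)\to[-1,1]$ with $\psi_i(0)=1$.

From left to right, lay out $K$ *pairs* of atoms and $M-K$ single atoms called *anchors*, with an anchor between any two pairs. The predecessor of the first atom is position 0.

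- An anchor lies at distance $g$ from its predecessor and has mass $1/M$.
- Each atom of pair $i$ lies at distance $u_ig$ from its predecessor. With $\mu_i=1/(2Mu_i)$, the first and second atoms have masses $\mu_i+\sigma_i\rho\psi_i(s)$ and $\mu_i-\sigma_i\rho\psi_i(s)$ under $p_s$.

By (9), there are enough anchors and the total length is at most $2Mg\le N$. The masses sum to at most one, and we add the remainder to a fixed anchor. If there is no anchor, then $M=K=u_1=1$ and there is no remainder.

Say that $\mathcal C$ *misses* an atom $y$ with predecessor $y^-$ if $\mathcal C\cap(y^-,y]=\emptyset$. Define a guess $\hat\sigma_i(\mathcal C)$ by looking at pair $i$ and the anchors adjacent to it. The guess is $+1$ if only the second atom of the pair is missed, $-1$ if only the first is missed, and $0$ otherwise.

**Lemma 3 (Wrong guesses cost replay).** *If $|\mathcal C|\le M$, then*
$$L_p(\mathcal C)-V_M(p)\ge\rho g\sum_iu_i\mathbf 1\{\hat\sigma_i(\mathcal C)\ne\sigma_i\}.$$

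*Proof.* A missed atom contributes at least $(y-y^-)p(y)$ to the cost. This is at least $2\lambda$ for an anchor. It equals $\lambda+\rho gu_i$ for the heavy atom of pair $i$ and $\lambda-\rho gu_i$ for the light one.

Checkpointing every atom except the light ones shows that $V_M(p)\le K\lambda-\sum_i\rho gu_i$. On the other hand, $\mathcal C$ misses at least $K$ of the $M+K$ atoms. Subtracting,
$$L_p(\mathcal C)-V_M(p)\ge\lambda\,\#\{\text{missed anchors}\}+\sum_i\rho gu_i\big(\mathbf 1\{\text{heavy}_i\text{ missed}\}+\mathbf 1\{\text{light}_i\text{ not missed}\}\big).$$
If guess $i$ is wrong, then one of its two indicators equals 1 or an adjacent anchor is missed. An anchor is adjacent to at most two pairs, and $\rho gu_i\le\lambda/2$. ∎

We also need a bound on information. Suppose two sample laws differ only in the perturbation of pair $i$, and only at $k$ ages. Each such age contributes
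$$\mathrm{KL}\le\chi^2\le\frac{2(2\rho)^2}{\mu_i/2}=32Mu_i\rho^2 .$$
By Pinsker's inequality, the total variation distance satisfies
$$\mathrm{TV}\le\sqrt{16Mu_i\rho^2k}.\tag{10}$$

*Proof of the lower bound in Theorem 2.* Draw the signs independently and uniformly, and put $w=1/(64M\rho^2)$. Suppose that each $\psi_i$ is nonzero at no more than $w/u_i$ of the ages $1,\dots,n$.

Given the other signs, (10) bounds the distance between the two cases of $\sigma_i$ by $1/2$. So every rule guesses $\sigma_i$ wrongly with probability at least $1/4$. By Lemma 3,
$$\mathcal E^\star_\Delta\ge\frac{\rho N}{16M}\sum_iu_i,\tag{11}$$
provided the instances have drift at most $\Delta$.

**The sample term.** Take $K=\lceil M/2\rceil$, $u_i=1$, $\psi_i\equiv1$ and $\rho=1/(8\sqrt{M\max\{n,M\}})$. Then (9) holds, $n\le w$, and there is no drift. So (11) gives $\mathcal E_\Delta^\star\ge\frac N{256M}\min\{1,\sqrt{M/n}\}$.

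**The drift term.** For $\Delta>0$, let
$$Q=\min\{M,1/(M\Delta)\},\qquad G=\max\{1,\lfloor\log_{16}Q\rfloor\},\qquad \rho=\frac{\min\{1,(GM\Delta)^{1/3}\}}{8M}.$$
Note that $\Lambda\le4G+5\le9G$. For $0\le j<G$, use $K_j$ pairs of stretch $2^j$, chosen as follows.

- If $G=1$, take $K_0=\lceil M/2\rceil$.
- If $G\ge2$, take $K_j=\lfloor M/(G2^{j+1})\rfloor$. Here $M\ge16^G$, so $M/(4G)\le K_j2^j\le M/(2G)$. Also $GM\Delta\le G16^{-G}\le8^{-G}$, so $\rho\le2^{-G}/(8M)$.

In both cases (9) holds, $K_j2^j\le M/G$, and $\sum_iu_i\ge M/4$.

The profile for stretch $2^j$ equals 1 up to age $w2^{-j-1}$, falls linearly to 0 at age $w2^{-j}$, and then stays at 0. These ramps have disjoint interiors, so only one stretch is moving at any real age $s$. The $\ell_1$ speed of $s\mapsto p_s$ is therefore at most
$$\max_j\,2\rho K_j\frac{2^{j+1}}w\le\frac{256M^2\rho^3}G\le\Delta.$$
Now (11) gives $\mathcal E^\star_\Delta\ge\frac N{512M}\min\{1,(GM\Delta)^{1/3}\}$. The larger of the two bounds proves the theorem. ∎

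### A.5 Unknown drift

Keep $g=\lfloor N/(2M)\rfloor$, and let $q$ be uniform on $\{g,2g,\dots,Mg\}$.

**Lemma 4 (An unseen depth).** *Let $N\ge4M$ and $0<\Delta\le1$. Suppose that, on i.i.d. samples from $q$, rule $A$ places $\bar m$ checkpoints beyond $Mg$ in expectation. Then*
$$\mathcal E_\Delta(A)\ge\frac{N\sqrt\Delta}{32(\bar m+1)}-\frac N{M^2}.$$

*Proof.* Let $R=N-Mg\ge N/2\ge2M$. Suppose that $\mathcal C$ has $m$ checkpoints beyond $Mg$. They divide $[Mg,N+1)$ into $m+1$ gaps whose lengths $g_i$ sum to $R+1$. By convexity, and because $(R+1)/(m+1)\ge3/2$,
$$\sum_{y>Mg}r(y;\mathcal C)\ge\sum_i\frac{g_i(g_i-1)}2\ge\frac{(R+1)^2}{6(m+1)}.$$
Averaging over $y$ and using Jensen's inequality, we find a fixed $y>Mg$ with $\mathbb E_q\,r(y;\widehat{\mathcal C})\ge N/(12(\bar m+1))$.

Let $\beta_s=(\sqrt\Delta/2-s\Delta/2)_+$ and $p_s=(1-\beta_s)q+\beta_se_y$. The drift is at most $\Delta$, and $\sum_{s\ge1}\beta_s\le1/4$. So with probability at least $3/4$ no sample equals $y$. Conditionally on that event, the samples are i.i.d. from $q$. Hence
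$$\mathbb EL_{p}(\widehat{\mathcal C})\ge\frac34\cdot\frac{\sqrt\Delta}2\cdot\frac N{12(\bar m+1)}.$$
Finally, $V_{M+1}(p)=0$, so Lemma 1(b) gives $V_M(p)\le N/M^2$. ∎

*Proof of Theorem 4.* We have $V_M(q)=0$. A set with $m$ checkpoints beyond $Mg$ misses at least $m$ atoms of $q$, and each missed atom costs at least $g/M\ge N/(4M^2)$. Thus
$$\bar m+1\le\frac{4M^2}N\Big(\mathcal E_0(A)+\frac N{M^2}\Big).$$
Substitute this into Lemma 4. ∎

### A.6 Reweighted histograms

*Proof of Theorem 3, part 1.* For $M\le3$ the claim follows from Theorem 2. For $M\ge4$, put
$$\rho=\frac{H_0}{32N}\le\frac1{32M},\qquad \tau=\frac1{1024M\rho^2},\qquad u=\Big\lfloor\min\Big\{\frac M4,\frac1{4M\rho}\Big\}\Big\rfloor\ge1.$$
Use the construction of A.4 with uniform random signs and two kinds of pairs:

- $\lfloor M/4\rfloor$ *short* pairs, with stretch 1 and constant profile 1;
- $K'=\lfloor M/(4u)\rfloor$ *long* pairs, with stretch $u$ and profile $\psi(s)=\max\{-1,1-2s/\tau\}$.

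The stretches of each kind sum to between $M/8$ and $M/4$, and (9) holds. Since $K'\le2\max\{1,M^2\rho\}$, the drift is at most
$$4\rho K'/\tau\le8192\max\{M\rho^3,M^3\rho^4\}\le\Delta.$$

**The rule follows the histogram.** Let $D_i$ be the $\hat p$-mass of the first atom of pair $i$ minus that of the second. We claim that $\hat\sigma_iD_i\ge0$.

Move each checkpoint of $\widehat{\mathcal C}$ to the first atom at or after it, and discard any beyond the last atom. The result is still a minimizer and misses the same atoms. If $\hat\sigma_i\ne0$, exchanging the two atoms of pair $i$ changes its empirical cost by $u_ig\,\hat\sigma_iD_i$. This change must be nonnegative, which proves the claim.

Negating $\sigma_i$ and swapping the two coordinates of $\hat p$ preserves the joint law of $(\sigma_i,\hat p)$. When $D_i=0$, the swap fixes $\hat p$, so $\sigma_i$ is uniform given $\hat p$. Therefore
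$$\Pr[\hat\sigma_i\ne\sigma_i]\ge\tfrac12\Pr[\sigma_iD_i\le0].\tag{12}$$

**A dichotomy for arbitrary weights.** For $\rho\le\mu\le1/2$, let $S_\mu=\sum_s\omega_s\zeta_s$, where the $\zeta_s\in\{0,\pm1\}$ are independent and $\Pr[\zeta_s=\pm1]=\mu\pm\rho\psi(s)$. We can generate $\zeta_s$ as follows.

- With probability $2\rho|\psi(s)|$, it is *forced* to equal $\operatorname{sign}\psi(s)$.
- With probability $2(\mu-\rho|\psi(s)|)$, it is a fair sign.
- Otherwise it is zero.

Let $Z$ be the weighted sum of the forced terms. Given the set of forced indices, $S_\mu-Z$ is symmetric. The law of $Z$ does not depend on $\mu$, so one of the following cases holds for both kinds of pairs at once.

*Case 1: $\Pr[Z\le0]\ge1/2$.* For a long pair, $\sigma_iD_i$ has the law of $S_{\mu_i}$. Hence $\Pr[\sigma_iD_i\le0]\ge1/4$.

*Case 2: $\Pr[Z\ge0]\ge1/2$.* Then $\Pr[-S_{1/(2M)}\le0]\ge1/4$. If a short pair were sampled with perturbation $-\psi(s)$ in place of 1, its $\sigma_iD_i$ would have the law of $-S_{1/(2M)}$. The two perturbations differ only at ages below $\tau$, so (10) bounds the total variation distance by $1/8$. Hence every short pair has $\Pr[\sigma_iD_i\le0]\ge1/8$.

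By (12), in either case every pair of one kind is guessed wrongly with probability at least $1/16$. Lemma 3 gives $\mathcal E_\Delta\ge\rho gM/128\ge\rho N/512=\Omega(H_0)$. ∎

*Proof of Theorem 3, part 2.* On samples from $q$, the optimal empirical cost is zero. So $\widehat{\mathcal C}$ contains the support of $\hat p$, and $\bar m$ is at most the expected number of atoms of $q$ outside that support. With at least $M\ln M$ nonzero weights, this expectation is at most 1.

Lemma 4 gives $\mathcal E_\Delta\ge N\sqrt\Delta/64-N/M^2$. This is $\Omega(N\sqrt\Delta)$ when $\sqrt\Delta\ge128/M^2$. For smaller $\Delta$,
$$N\sqrt\Delta/H_0=\max\{(M^2\Delta)^{1/6},(M^3\Delta)^{1/4}\}=O(1).$$
Together with part 1, this proves the claim. ∎

*Proof of Theorem 3, part 3.* Take $\gamma=1-1/w$ for an integer $2\le w\le n$, so that $\omega_s=\gamma^{s-1}/(w(1-\gamma^n))$. These weights satisfy
$$\nu\le2/w,\qquad \omega_s\ge1/(3w)\quad(s\le w),\qquad \|\bar p-p\|_1\le\Delta\sum_ss\,\omega_s\le\Delta w.$$
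We give one choice of $w$ for each term in the minimum defining $H_0$. Both choices are at most $2/\Delta\le n$.

**First choice.** By (4) and the bound $|L_p-L_{\bar p}|\le N\|p-\bar p\|_1$, the excess is $O(N/\sqrt{Mw}+N/w+N\Delta w)$. Taking $w=1+\lfloor\max\{(M\Delta^2)^{-1/3},\Delta^{-1/2}\}\rfloor$ makes this $O(N(\Delta/M)^{1/3}+N\sqrt\Delta)$.

**Second choice.** Take $w=1+\lfloor\sqrt{M/\Delta}\rfloor$, so that $w\ge M$ and $\Delta w\le2$. Split the excess as
$$\big[L_p(\widehat{\mathcal C})-L_{\bar p}(\widehat{\mathcal C})\big]+\big[L_{\bar p}(\widehat{\mathcal C})-V_M(\bar p)\big]+\big[V_M(\bar p)-V_M(p)\big].$$
By (4), the middle term has mean $O(N/\sqrt{Mw})$. For the last term, apply Lemma 1(d) to $p$ with $m=\lfloor M\sqrt{\Delta w}/4\rfloor$. This bounds it by
$$\frac{4mN}{M^2}+\frac{N\Delta w}{m+1}\le\frac{5N\sqrt{\Delta w}}M.$$

For the first term, write $r(t)=r(t;\widehat{\mathcal C})$ and $B=M^{-2}+w^{-1}$. With $\eta=1/2$ in A.2, we have $\bar p(I_x)\le2\hat p(I_x)+2Y_x$ and $\mathbb EY_x\le8/w$. Applying Lemma 1(c) to $\hat p$ gives
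$$\mathbb E\sum_t\bar p(t)r(t)^2\le2\,\mathbb E\sum_{x\notin\widehat{\mathcal C}}r(x)\,\bar p(I_x)\le32N^2B.\tag{13}$$

Let $l=\log_2(2M)$ and $a=N\sqrt{B/(\Delta wl)}$. The depths with $r(t)\le a$ contribute at most $a\Delta w$ to the first term. Group the other depths into classes $2^ja<r(t)\le2^{j+1}a$, for $j\ge0$. Since $N/a\le M\sqrt{2l}$, there are $O(l)$ classes.

For class $j$, let $k=\lceil w2^{-j}\rceil$ and $q_k=k^{-1}\sum_{s=1}^kp_s$. Then $\|p-q_k\|_1\le k\Delta$. On this class we also have $q_k(t)\le(3w/k)\,\bar p(t)\le(3r(t)/a)\,\bar p(t)$. Summing over the class,
$$\sum r(t)p(t)\le\frac3a\sum r(t)^2\bar p(t)+2a\Delta w+2^{j+1}a\Delta.$$
Now sum over the classes and use (13). The first term has mean at most
$$O\big(N^2B/a+la\Delta w+N\Delta\big)=O\Big(N\sqrt l\,\big(\sqrt{\Delta w}/M+\sqrt\Delta\big)\Big).$$

Both $1/\sqrt{Mw}$ and $\sqrt{\Delta w}/M$ are $O((\Delta/M^3)^{1/4})$. The total excess is therefore $O\big(N\sqrt l\,((\Delta/M^3)^{1/4}+\sqrt\Delta)\big)$. The better of the two choices gives $O(H\sqrt{\log 2M})$. ∎
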